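# Exact Convexity and Polynomial-Size Formulations for Robust Planning with Quadratically Constrained Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust planning for linear systems whose uncertain inputs are tied to the realized state by quadratic inequalities. For scalar channels, Spada and Açıkmeşe gave a sufficient condition of max–min type with exponentially many branches. Under the same hypothesis, we show that the robust constraint is exactly a convex polyhedron. We then construct a safe linear program that loses at most a fraction $\varepsilon$ of the true output spread, for all plans simultaneously. For horizon $N$, fixed state dimension $n$ and a fixed number of channels per step, it has $O(N(N/\varepsilon)^{n-1})$ inequalities, with a constant independent of the system matrices. The construction extends to multipliers of arbitrary rank. We also prove, without complexity assumptions, that every linear program with this guarantee needs $(N/\varepsilon)^{\Omega(n)}$ inequalities in the worst case.

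## I. Introduction

Quadratic inequalities (QIs) describe errors whose size depends on the state, such as navigation errors that grow with range. When they are evaluated on a nominal trajectory, robust planning has compact convex formulations [2], [3]. When they are evaluated on the realized trajectory, each error changes the bounds on later errors. Spada and Açıkmeşe [1] treat this second case for $N_c$ scalar channels with rank-2 multipliers. Their main theorem is a sufficient condition for robustness: a maximum over $2^{N_c}$ sign patterns of minima over the vertices of dual polyhedra. They address it by mixed-integer programming or by a heuristic, and leave higher ranks to future work.

Related methods for multiplicative uncertainty include polytopic tubes [4]–[6], ellipsoidal tubes [7], multiplier relaxations [8] and system level synthesis [9]. They avoid enumerating scenarios at the price of conservatism. To our knowledge, none comes with a prescribed relative bound on that conservatism at a size polynomial in the horizon. For a single given plan, one can propagate convex hulls of reachable states, as Wu and He [10] do exactly and Protasov [11] does approximately for the joint spectral radius. Those hulls depend on the plan, so they do not give a convex program in it.

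In this paper we strengthen the theorem of [1] in four ways.

1. **Exactness.** Under the hypothesis of [1], at most $2^{N_c}$ linear inequalities are necessary and sufficient for robustness. For well-posed loops this is a vertex property of the kind known for interval equations [12]. The hypothesis of [1] also allows singular loops, which require a further argument.
2. **Polynomial size.** An explicit safe linear program has size polynomial in $N$ and $1/\varepsilon$. The exponent is governed by a rank $r$ that never exceeds the state dimension. No stability, small-gain or conditioning assumption is needed.
3. **Arbitrary rank.** The same guarantee holds for well-posed vector channels. When the feedthrough is block diagonal, the result is a second-order cone program.
4. **Optimality.** The exponent is optimal up to an absolute factor among all linear programs, with any auxiliary variables.

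We use several known tools. Our constraints describe a polytopic tube, as in [4]–[6]. Bounding a convex value function on a grid goes back at least to Lovejoy [13]. We measure errors in a finite-horizon version of the Rota–Strang norm [14], with a barycentric spanner [15] as coordinates. The key observation is that in this norm errors never grow, and every reachable set has diameter at most the final output spread.

Sec. II states the problem and Sec. III proves the main theorem. Sec. IV gives the lower bound and locates the dimension at which exact evaluation becomes hard. Sec. V concludes.

### A. Notation

Linear forms are written as row vectors. An unsubscripted $\|\cdot\|$ is the Euclidean or spectral norm. A linear program *represents* a set if that set is a projection of its feasible region. Its *size* is its number of inequalities.

## II. Problem Statement

For $k=0,\dots,N$, with $N\ge1$, consider

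$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_{u,k}u_k+B_{p,k}p_k,\\
q_k&=\rho_k+D_{p,k}p_k,\qquad \rho_k:=C_kx_k+D_{u,k}u_k,
\end{aligned}\tag{1}
$$

where $x_k\in\mathbb R^{n_x}$. The vectors $p_k,q_k$ are split into $n_c$ channels. Each channel $z_k^j=(q_k^j,p_k^j)$ has a symmetric multiplier and satisfies

$$
(z_k^j)^\top M_k^jz_k^j\ge0.\tag{2}
$$

Put $N_c=n_c(N+1)$. A *plan* is $w=(x_0,u_0,\dots,u_N)$. Let $\mathcal P(w)$ be the set of sequences $p$ satisfying (1)–(2).

As in the theorem of [1], we treat one terminal constraint $\alpha x_{N+1}\le\beta$. For several constraints or times, use one copy of the construction for each. Define the worst-case output and the *spread*

$$
F(w)=\sup_{p\in\mathcal P(w)}\alpha x_{N+1},\qquad
S(w)=F(w)-\inf_{p\in\mathcal P(w)}\alpha x_{N+1},
$$

and let

$$
\mathcal R_\varepsilon=\{(w,\beta): F(w)+\varepsilon S(w)\le\beta\}.
$$

Thus $\mathcal R_0$ is the exact robust feasible set.

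> **Problem 1.** Minimize a convex cost $\mathcal L(w,\beta)$ over $\mathcal W\cap\mathcal R_0$, where $\mathcal W$ is a given polytope.

We work under either one of the following assumptions.

**Assumption II.1 (scalar channels).** All channels are scalar, all $M_k^j$ are indefinite, and $F(0)\le0$.

This is the hypothesis of [1]. There it is written as a test on the vertices of polytopes whose cones make up $\mathcal P(0)$.

**Assumption II.2 (arbitrary rank).** Each $M_k^j$ has exactly $\dim p_k^j$ negative eigenvalues. At each step, if $\rho_k=0$, then only $p_k=0$ satisfies (2).

**Remark II.3.** Additional negative eigenvalues can destroy convexity. Take output $p$, measurement $q=u\in\mathbb R^2$, the QI $p^2\le q_1^2-q_2^2$, and $\beta=0$. The controls $(1,\pm1)$ are robust, but their midpoint is not.

Let $H_k$ be the matrix that maps $(p_0,\dots,p_{k-1})$ to $(q_k,\dots,q_N,\alpha x_{N+1})$ through (1), when $w=0$ and $p_k=\dots=p_N=0$. The *memory* of the problem is

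$$
r=\max\{1,\operatorname{rank}H_1,\dots,\operatorname{rank}H_N\}.
$$

Since $H_k$ factors through $x_k$, we have $r\le n_x$. If the measurements depend only on the nominal trajectory, then $r=1$.

## III. Convex Approach via Worst-Case Gains

### A. Reduction of the semi-infinite problem to a switched system

Given sets of matrices $\mathcal K_0,\dots,\mathcal K_N$, a *scenario* is a choice of $K_k\in\mathcal K_k$ for every $k$, with $p_k=K_k\rho_k$. We call nonempty compact sets $\mathcal K_k$ a *gain family* if:

- **(G1)** for all $K\in\mathcal K_k$ and all $\rho_k$, the input $p_k=K\rho_k$ satisfies (2);
- **(G2)** for every plan, the supremum and infimum of the output over $\mathcal P(w)$ are attained by scenarios.

For a scalar channel, write $z^\top Mz=(g^\top z)(h^\top z)$ with $g,h$ linearly independent, as in [1]. At step $k$, choose one factor from each channel and set it to zero. This gives $n_c$ linear equations in $p_k$. Whenever they are nonsingular, their solution has the form $p_k=K\rho_k$. Let $\mathcal K_k$ be the set of these gains, so that $|\mathcal K_k|\le2^{n_c}$.

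**Lemma III.1.** Under Assumption II.1, these sets form a gain family.

*Proof.* Property (G1) is immediate. Index the channels by $c=1,\dots,N_c$, and let $a_c,b_c$ be the values of the two factors. Their stacked vector is $\zeta+Gp$, with $\zeta$ linear in $w$. The output is $\gamma^\top p$ plus a term depending only on $w$.

We allow arbitrary $\zeta\in\mathbb R^{2N_c}$ and call $p$ admissible if all $a_cb_c\ge0$. This holds exactly when some $\theta\in[0,1]^{N_c}$ satisfies

$$
\theta_ca_c-(1-\theta_c)b_c=0\qquad\text{for all }c.
$$

Write these equations as $\Sigma_\theta(\zeta+Gp)=0$. Put $Z_\theta=\Sigma_\theta G$, and call $\theta$ *regular* if $\det Z_\theta\ne0$.

*Regular points are dense.* The coordinate $p_c$ is a linear combination of $a_c$ and $b_c$. Hence row $c$ of the identity is a combination of the two rows of $G$ belonging to channel $c$. Expanding $\det I=1$ multilinearly shows that some vertex of the cube is regular. The polynomial $\det Z_\theta$ is therefore nonzero on a dense subset of the cube.

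*The dual solutions are bounded.* For regular $\theta$, put

$$
\mu_\theta=-Z_\theta^{-\top}\gamma,\qquad y_\theta=\Sigma_\theta^\top\mu_\theta.
$$

The unique solution $p$ of the equations is admissible and has $\gamma^\top p=y_\theta^\top\zeta$.

For any $\zeta$, the admissible set is a finite union of polyhedra whose recession cones lie in $\mathcal P(0)$. Since $F(0)\le0$, the form $\gamma^\top p$ is bounded above on this set. Taking for $\zeta$ each signed unit vector shows that $y_\theta$ is bounded over regular $\theta$. So is $\mu_\theta$, because $\|\mu_\theta\|_1=\|y_\theta\|_1$.

*Regular points are dominated by regular vertices.* Fix $\zeta$ and a regular $\theta$, and vary one coordinate $\theta_c$. By Cramer's rule, $y_\theta^\top\zeta$ is a ratio of affine functions of $\theta_c$, with denominator $\det Z_\theta$.

If the denominator has no zero in $[0,1]$, the ratio is monotone and both endpoints are regular. If it has a zero there, boundedness forces the numerator to share it. The ratio is then constant, and at least one endpoint is regular. In both cases we can move $\theta_c$ to a regular endpoint without decreasing the value. Doing so for every $c$ leads to a regular vertex.

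*Singular points add nothing.* Let $p$ be admissible with parameter $\theta$, and let regular points $\theta'$ tend to $\theta$. Then

$$
\gamma^\top p=y_{\theta'}^\top\zeta-\mu_{\theta'}^\top\Sigma_{\theta'}(\zeta+Gp).
$$

The last term tends to zero because $\mu_{\theta'}$ is bounded. Hence $\gamma^\top p$ is at most the largest value at a regular vertex.

By causality, $Z_\theta$ is block lower triangular. At a vertex, its diagonal blocks are, up to row signs, the matrices of the stepwise equations above. Regular vertices therefore give exactly the scenarios, and each $\mathcal K_k$ is nonempty. This proves (G2) for the supremum. Since $\mathcal P(0)=-\mathcal P(0)$, the argument also applies to $-\alpha$. ∎

**Lemma III.2.** Under Assumption II.2, a gain family exists. If $D_{p,k}$ is block diagonal with respect to the channels, one can take

$$
\mathcal K_k=\big\{\operatorname{diag}_j(K_j^0+Q_j^{-1/2}\Delta_jW_j^{1/2}):\ \|\Delta_j\|\le1\big\}\tag{3}
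$$

for suitable $K_j^0$, $Q_j\succ0$ and $W_j\succeq0$.

*Proof.* Fix $k$ and write $M^j=V_jV_j^\top-U_jU_j^\top$, where $U_j$ has $\dim p^j$ columns. Then (2) holds exactly when $U_j^\top z^j=\Delta_jV_j^\top z^j$ for some $\|\Delta_j\|\le1$.

For fixed $(\Delta_j)$, these equations form a square linear system in $p_k$. Its kernel is trivial by Assumption II.2. Its solution is $K(\Delta)\rho_k$, with $K$ continuous in $\Delta$. These gains form a compact set and produce exactly the admissible inputs.

In the block diagonal case, substitute $q^j=\rho^j+D^jp^j$ in (2). The resulting form is negative definite on $\rho^j=0$. Completing the square gives

$$
(p^j-K_j^0\rho^j)^\top Q_j(p^j-K_j^0\rho^j)\le(\rho^j)^\top W_j\rho^j,\qquad Q_j\succ0.
$$

The matrix $\operatorname{diag}(W_j,-Q_j)$ is congruent to $M^j$, so Sylvester's law of inertia gives $W_j\succeq0$. Hence (3) also produces exactly the admissible inputs. ∎

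### B. Polynomial-size convex approach

Fix the gain family above. Let $\bar x_k(w)$ and $\bar\rho_k(w)$ be the values obtained from (1) with $p=0$. The deviation $e_k=x_k-\bar x_k$ lies in the subspace $E_k$ defined by

$$
E_0=\{0\},\qquad E_{k+1}=A_kE_k+\operatorname{range}B_{p,k}.
$$

A gain $K\in\mathcal K_k$ sends $e\in E_k$ to

$$
f_K(e,w)=A^Ke+B_{p,k}K\bar\rho_k(w)\in E_{k+1},\qquad A^K:=A_k+B_{p,k}KC_k.
$$

This map is linear in $(e,w)$. Let $X_k(w)$ be the set of deviations reached by scenarios at time $k$.

Let $\Lambda_k$ be the compact set of forms $\alpha A^{K_N}\cdots A^{K_k}$, restricted to $E_k$. Define on $E_k$ the seminorm

$$
\|e\|_k=\max_{\lambda\in\Lambda_k}|\lambda e|.
$$

It does not depend on the plan.

**Lemma III.3.**

1. $\|A^Ke\|_{k+1}\le\|e\|_k$ for $k<N$, $K\in\mathcal K_k$ and $e\in E_k$.
2. $\|e-e'\|_k\le S(w)$ for $e,e'\in X_k(w)$.
3. $r_k:=\dim\operatorname{span}\Lambda_k\le r$.

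*Proof.* The first claim follows from $\Lambda_{k+1}A^K\subseteq\Lambda_k$.

For the second, continue from $e$ and $e'$ with the same gains, and let $\lambda\in\Lambda_k$ be the corresponding form. The two outputs are admissible and differ by $\lambda(e-e')$.

For the third, suppose $e$ is produced by past inputs in $\ker H_k$. The free response from $e$ has zero measurements and zero output. Gains acting on zero measurements do not alter it, so $\lambda e=0$ for all $\lambda\in\Lambda_k$. Such vectors $e$ form a subspace of $E_k$ of codimension at most $\operatorname{rank}H_k$. ∎

Choose a basis $\nu_k^1,\dots,\nu_k^{r_k}\in\pm\Lambda_k$ in which every member of $\Lambda_k$ has coordinates in $[-2,2]$. A basis of maximum absolute determinant has this property by Cramer's rule, even with $[-1,1]$. The factor 2 allows efficient computation.

Fix $\varepsilon\in(0,1]$ and put $m=\lceil4rN/\varepsilon\rceil$. Divide each facet of $[-1,1]^{r_k}$ into $m^{r_k-1}$ congruent cubes. Each small cube defines a *cell*: the cone generated by the forms $\sum_j\mu_j\nu_k^j$, where $\mu$ ranges over its corners. We call these forms the *generators* of the cell. If $r_k=0$, use one cell with generator $0$.

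The cells cover $\operatorname{span}\Lambda_k$. At each time, the number of cell–generator pairs is at most

$$
\kappa:=2r\,(10rN/\varepsilon)^{r-1}.
$$

Introduce a variable $v_{k,i}\in E_k$ for each cell $i$ at each time $k=0,\dots,N$, and impose

$$
\begin{aligned}
\lambda f_K(v_{k,i},w)&\le\lambda v_{k+1,i'} &&(k<N),\\
\alpha\bar x_{N+1}(w)+\alpha f_K(v_{N,i},w)&\le\beta &&(k=N).
\end{aligned}\tag{4}
$$

Here $K$ ranges over $\mathcal K_k$, $i$ over the cells at time $k$, $i'$ over the cells at time $k+1$, and $\lambda$ over the generators of $i'$.

Under Assumption II.1 we keep fewer constraints. For each $(k,K,i',\lambda)$, we keep just one cell $i$ containing $\lambda A^K$. In the last line, we keep one cell containing $\alpha A^K$ for each $K$.

Let $\mathcal C_\varepsilon$ be the set of $(w,\beta)$ for which these constraints are feasible.

**Theorem III.4.** Suppose Assumption II.1 or II.2 holds.

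**(a)** The set $\mathcal R_0$ is a closed convex cone. Under Assumption II.1 it is defined by at most $2^{N_c}$ linear inequalities, one for each scenario.

**(b)** For every $\varepsilon\in(0,1]$,

$$
\mathcal R_\varepsilon\subseteq\mathcal C_\varepsilon\subseteq\mathcal R_0.
$$

If $r=1$, then $\mathcal C_\varepsilon=\mathcal R_0$.

**(c)** Under Assumption II.1, (4) consists of at most $(N+1)2^{n_c}\kappa$ linear inequalities. Under Assumption II.2, it amounts to at most $(N+1)\kappa^2$ convex inequalities. If the feedthrough is block diagonal, each of these is representable with $n_c$ second-order cones.

*Proof.* (a) The output of a fixed scenario is linear in $w$. By (G1) and (G2), $F$ is the maximum of these linear functions.

(b) *Safety.* Suppose (4) holds. We claim that

$$
\lambda e\le\lambda v_{k,i}\qquad\text{for all }e\in X_k(w)\text{ and all }\lambda\text{ in cell }i.\tag{5}
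$$

This is trivial for $k=0$. Assume it at time $k<N$. Let $\lambda$ be a generator of a cell $i'$ at time $k+1$, and let $K\in\mathcal K_k$. The form $\lambda A^K$ lies in $\operatorname{span}\Lambda_k$, hence in a cell $i$ whose constraint was kept. For $e\in X_k(w)$,

$$
\lambda f_K(e,w)\le\lambda f_K(v_{k,i},w)\le\lambda v_{k+1,i'}.
$$

Taking nonnegative combinations of generators gives (5) at time $k+1$. The same argument with $\alpha A^K$ at time $N$ bounds every scenario output by $\beta$. Hence $F(w)\le\beta$.

*Accuracy.* Fix $w$ and write $S=S(w)$. We construct points satisfying the first line of (4), with each $v_{k,i}$ within distance $d_k$ of $X_k(w)$ in $\|\cdot\|_k$. Start with $v_{0,i}=0$ and $d_0=0$.

Given the points at time $k<N$, let

$$
Y=\{f_K(v_{k,i},w): K\in\mathcal K_k,\ i\text{ a cell at time }k\}.
$$

This set is compact. By Lemma III.3, each of its points is within $d_k$ of $X_{k+1}(w)$, and its diameter in $\|\cdot\|_{k+1}$ is at most $S+2d_k$.

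If $r_{k+1}=0$, take any point of $Y$ as the new variable. Otherwise consider a cell $i'$ coming from the facet $\mu_j=\sigma$, where $\sigma=\pm1$. Let $\lambda^\circ$ be the form at the center of its small cube, and let $y^\circ$ maximize $\lambda^\circ$ on $Y$. For each generator $\lambda$, the difference $\lambda-\lambda^\circ$ is a combination of at most $r-1$ basis forms with coefficients $\pm1/m$. Therefore, for $y\in Y$,

$$
\lambda(y-y^\circ)\le(\lambda-\lambda^\circ)(y-y^\circ)\le\eta_k:=\frac{r-1}{m}(S+2d_k).
$$

Choose $e^\circ\in E_{k+1}$ on which $\nu_{k+1}^j$ equals $\sigma$ and the other basis forms vanish. Then $\lambda e^\circ=1$ for every generator of $i'$, and $\|e^\circ\|_{k+1}\le2$. Set

$$
v_{k+1,i'}=y^\circ+\eta_ke^\circ.
$$

This satisfies the required inequalities, and we may take $d_{k+1}=d_k+2\eta_k$. Consequently

$$
S+2d_N=\Big(1+\frac{4(r-1)}m\Big)^NS\le\exp(\varepsilon)S\le(1+2\varepsilon)S.
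$$

Thus $d_N\le\varepsilon S$, and $d_N=0$ if $r=1$. Since $\alpha A^K\in\Lambda_N$, the left side of the last line of (4) is at most $F(w)+d_N$. This proves (b).

(c) The linear count follows from the definition of $\kappa$. Under Assumption II.2, replace the constraints indexed by $K$ with their maximum, which is convex. For the family (3), put $\rho=C_kv+\bar\rho_k(w)$, and let $B^j$ be the block of $B_{p,k}$ for channel $j$. Then

$$
\max_K\lambda f_K(v,w)=\lambda A_kv+\sum_j\Big(\lambda B^jK_j^0\rho^j+\|\lambda B^jQ_j^{-1/2}\|\,\|W_j^{1/2}\rho^j\|\Big).
$$

As $\lambda$ is fixed, this is a linear function plus $n_c$ nonnegative multiples of norms of linear functions. ∎

> **Problem 2.** Minimize $\mathcal L(w,\beta)$ subject to $(w,\beta)\in\mathcal W$ and (4).

Every feasible plan of Problem 2 is robust. Its optimal cost lies between the optimal costs over $\mathcal W\cap\mathcal R_0$ and $\mathcal W\cap\mathcal R_\varepsilon$.

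**Remark III.5.** For a keep-in box, the spread of a robust plan in each coordinate is at most the corresponding side length. Problem 2 therefore accepts every plan that is robust for the box scaled by $1-2\varepsilon$ about its center, for $\varepsilon\le1/2$.

For short horizons, part (a) can be used directly. The rendezvous example of [1] has six channels and four terminal constraints. Its global optimum is that of one convex quadratic program with at most 256 robustness inequalities.

### C. Complete algorithm

It remains to find the bases without enumerating $\Lambda_k$. We use the following result of [16]. In fixed dimension $d$, every finite set has a subset of $O(\delta^{-(d-1)})$ points that retains a fraction $1-\delta$ of its width in every direction. Such a *$\delta$-kernel* can be computed in time polynomial in the number of points and $1/\delta$.

> **Algorithm 1 (scalar channels).**
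> 1. Compute the sets $\mathcal K_k$ and subspaces $E_k$. Put $L_{N+1}=\{\alpha\}$ and $\delta=1/(4N)$.
> 2. For $k=N,\dots,1$, let $L_k$ be a $\delta$-kernel of $\{\pm\lambda A^K|_{E_k}:\lambda\in L_{k+1},\ K\in\mathcal K_k\}$.
> 3. Choose a basis of maximum absolute determinant from each $L_k$.
> 4. Form the cells and solve Problem 2.

The sets in step 2 are symmetric and span at most $r$ dimensions. Induction gives

$$
\max_{\lambda\in L_k}|\lambda e|\ge(1-\delta)^{N+1-k}\|e\|_k\ge\tfrac12\|e\|_k.
$$

By separation, $\Lambda_k\subseteq2\operatorname{conv}(\pm L_k)$, so step 3 yields coordinates in $[-2,2]$. For fixed $r$, Problem 2 is thus built with a number of arithmetic operations polynomial in $N$, $1/\varepsilon$, $2^{n_c}$ and the matrix dimensions.

For the family (3), run step 2 with each unit ball replaced by a finite subset whose convex hull contains $1-\delta$ times that ball. Since $A^K$ is affine in $(\Delta_j)$, this loses one more factor $1-\delta$ per step, and $(1-\delta)^{2N}\ge1/2$. These subsets have polynomial size when the number and dimensions of the channels per step are fixed.

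## IV. Worst-Case Examples

All hard examples below have $D_{p,k}=0$ and one scalar channel per step, with

$$
p(q-p)\ge0.\tag{6}
$$

Both assumptions hold, and $\{0,1\}$ is a gain family at every step.

### A. Size of linear formulations

Fix $n\ge6$. For an integer $\ell$, put $h=(n-5)\ell$ and $D=\lceil2\sqrt h\rceil$. Let $\mathcal J$ be the family of nonempty subsets of $\{1,\dots,h\}$ with at most $D$ elements. For $b\in\{0,1\}^h$, define $Y(b)\in\{0,1\}^{\mathcal J}$ by $Y(b)_J=\prod_{i\in J}b_i$. The following lemma is proved in the Appendix.

**Lemma IV.1.** For fixed $n$ and $\ell\to\infty$, there are a number $\Gamma=2^{2\ell+o(\ell)}$ and a block of $2^{o(\ell)}$ steps with $n$ states, whose controls are zeros and the entries of a vector $\omega\in\mathbb R^{\mathcal J}$, with the following property. Each choice of gains maps the state $(0,t)\in\mathbb R^{n-1}\times\mathbb R$ to $(0,t^+)$, where

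$$
t^+=\Big(1-\frac{\chi}{\Gamma}\Big)t+\frac{\omega^\top Y}{\Gamma}.\tag{7}
$$

Here $\chi$ and $Y\in\{0,1\}^{\mathcal J}$ depend only on the gains. Either $1\le\chi\le\Gamma$, or $\chi=0$ and $Y=Y(b)$ for some $b$. Every $b$ occurs with $\chi=0$.

We also use a theorem of Braun, Fiorini, Pokutta and Steurer [17, Sec. 3]. Fix $\varrho\ge1$. Suppose a nonnegative matrix indexed by $\xi,b\in\{0,1\}^h$ has entry $\varrho$ when $\xi^\top b=0$ and entry $\varrho-1$ when $\xi^\top b=1$. Then its nonnegative rank is $2^{\Omega(h)}$.

The passage from linear programs to nonnegative rank is due to Yannakakis [18]. Our use of a Chebyshev polynomial of degree $O(\sqrt h)$ follows Nisan and Szegedy [19].

**Theorem IV.2.** There is an absolute constant $c>0$ with the following property. Fix $n\ge6$ and $a>0$. For all sufficiently large $N$ and every $\varepsilon\in[N^{-a},1]$, there is a system with $n$ states and channels (6) such that every linear program representing a set $\mathcal C$ with

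$$
\mathcal R_\varepsilon\subseteq\mathcal C\subseteq\mathcal R_0
$$

has size at least $(N/\varepsilon)^{cn}$.

*Proof.* Take $\ell=\lfloor\frac13\log_2(N/\varepsilon)\rfloor$ and $W=2^D(h+1)^D=2^{o(\ell)}$. The block of Lemma IV.1 has length $B=2^{o(\ell)}=N^{o(1)}$. Repeat it $T=\lfloor N/B\rfloor$ times and fill the remaining steps with identity maps. The output is $t$. For large $N$,

$$
\tau:=\frac{T}{W\Gamma}\ge N2^{-3\ell}\ge\varepsilon.
$$

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put

$$
\psi(x)=\tfrac12\Big(1-\mathsf T_D\big(1-x(1-\cos(\pi/D))\big)\Big).
$$

Then $\psi(0)=0$ and $\psi(1)=1$. Since $h(1-\cos(\pi/D))\le\pi^2/8<2$, we also have $0\le\psi\le1$ on $[0,h]$.

For $\xi\in\{0,1\}^h$, the function $b\mapsto\psi(\xi^\top b)$ on the Boolean cube is a multilinear polynomial of degree at most $D$ with no constant term. By Möbius inversion, its coefficients have magnitude at most $2^D$. Since $|\mathcal J|\le(h+1)^D$, there is a vector $\omega^\xi$ with

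$$
\|\omega^\xi\|_1\le1,\qquad(\omega^\xi)^\top Y(b)=\psi(\xi^\top b)/W\quad\text{for all }b.
$$

Let $w^\xi$ be the plan that starts at $(0,1)$ and uses $\omega^\xi$ in every block. By (7), a block with $\chi=0$ increases $t$ by an amount in $[0,1/(W\Gamma)]$. Any other block replaces $t$ by a convex combination of $t$ and $(\omega^\xi)^\top Y/\chi\in[-1,1]$. Every scenario output therefore lies in $[-1,1+\tau]$. By (G2),

$$
F(w^\xi)+\varepsilon S(w^\xi)\le1+\tau+\varepsilon(2+\tau)\le1+4\tau.
$$

Hence $(w^\xi,1+4\tau)\in\mathcal C$ for every $\xi$.

For each $b$, consider a scenario with $\chi=0$ and $Y=Y(b)$ in every block. The requirement that its output be at most $\beta$ is a linear inequality valid on $\mathcal R_0$, hence on $\mathcal C$. Its slack at $(w^\xi,1+4\tau)$ is

$$
\tau\big(4-\psi(\xi^\top b)\big).\tag{8}
$$

Suppose a linear program of size $s$ represents $\mathcal C$, and lift each of these points to its feasible region. By Farkas' lemma, the slack of a valid inequality is, on that region, a nonnegative combination of the $s$ constraint slacks and the constant 1. So the matrix (8) has nonnegative rank at most $s+1$.

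After division by $\tau$, the theorem of [17] applies with $\varrho=4$ and gives $s+1\ge2^{\Omega(h)}$. Finally, $h\ge\frac n{24}\log_2(N/\varepsilon)$ for large $N$. ∎

In this range, Theorems III.4 and IV.2 show that the best worst-case size is $(N/\varepsilon)^{\Theta(n)}$. This includes constant $\varepsilon$. Since $a$ is arbitrary, exact linear formulations of polynomial size do not exist in general, even with six states.

### B. Exact evaluation

Call a system *orientation consistent* if at no step does $\det A^K$ take both a positive and a negative value over $K\in\mathcal K_k$. The algorithm below is the hull recursion of [10]; what we add is the vertex bound. Planar reachability was already known to be hard for piecewise affine maps [20].

**Theorem IV.3.** Consider rational data satisfying Assumption II.1, with one channel per step and multipliers given by rational factors.

**(a)** For orientation consistent systems with $n_x=2$, the convex hull of $X_k(w)$ has at most $2k+1$ vertices. Problem 1 with a linear cost is solvable exactly in polynomial time.

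**(b)** Deciding whether $(w,\beta)\in\mathcal R_0$ is coNP-hard for general systems with $n_x=2$, and for orientation consistent systems with $n_x=3$.

*Proof.* (a) Fix $w$. A step has at most two affine maps $f_0,f_1$. We show that $\operatorname{conv}(f_0P\cup f_1P)$ has at most two more vertices than the polygon $P$. This is clear if the maps coincide. It is also clear if one is singular, since its image is a segment or a point.

Otherwise, $f=f_1f_0^{-1}$ moves points parallel to the vector $b=B_{p,k}$ and has positive determinant. It therefore acts as an increasing map on each line parallel to $b$.

Let $x$ be a vertex of $f_0P$. With at most two exceptions, the line $x+\mathbb Rb$ contains another point $x'$ of $f_0P$. Orient this line so that $x'<x$. If $f(x)>x$, then $x'<x<f(x)$, so $x$ is not a vertex of the new hull. If $f(x)<x$, then $f(x')<f(x)<x$, so $f(x)$ is not. Thus each nonexceptional vertex contributes at most one vertex, which proves the bound.

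Propagating the hull computes $F(w)$ and a maximizing scenario in polynomial time. This is a separation oracle for the polyhedron of Theorem III.4(a), whose inequalities have polynomial encoding length. For such polyhedra, polynomial-time separation gives polynomial-time linear optimization [21, Ch. 6].

(b) Take a Subset Sum instance with positive integers $a_1,\dots,a_d$, total $A$, and integer target $0\le\tau\le A$. Form the increasing sequence

$$
3A,\ 3A+a_1,\ 6A,\ 6A+a_2,\ \dots,\ 3dA,\ 3dA+a_d.
$$

Start from $(s,y)=(0,0)$. For each term $c$, supplied by a fixed control, apply (6) with

$$
q=c-2s,\qquad s^+=s+p,\qquad y^+=y+cp.
$$

Gain 0 leaves $s$ unchanged and gain 1 replaces it by $c-s$. Both preserve $y=s^2$.

The final $s$ is the alternating sum of the selected terms, beginning with the largest. Pair these terms from the top. Every pair contributes a positive amount. An unpaired term, or a pair not of the form $(3iA+a_i,3iA)$, contributes more than $A$. So the attainable values $s\le A$ are exactly the subset sums.

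The output $2\tau s-y$ equals $\tau^2-(s-\tau)^2$ in every scenario. By (G2), it is robustly at most $\tau^2-1$ exactly when the instance has no solution.

With a third state $z$, split each step in two. First set $z^+=c-2s$ without uncertainty. Then apply the update above with $q=z$ and $z^+=z$. Both gains now give determinant 1, so the system is orientation consistent. ∎

## V. Conclusion

Under the hypothesis of [1], the robust constraint is exactly polyhedral. For fixed memory and a fixed number of channels per step, it has a safe linear approximation of polynomial size with any prescribed relative accuracy. The guarantee extends to well-posed multipliers of arbitrary rank.

The worst-case exponent must grow linearly with the dimension, although our upper and lower bounds leave its constant undetermined. We have not tested the formulation numerically, and the uniform grid will be large unless $r$ is small.

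## Appendix

We prove Lemma IV.1 by writing a register program and simulating it with channels (6).

### A. Register program

Put $g=n-5$. The program acts on $s\in\mathbb Z^{g+2}$, starting from zero. Coordinates $1,\dots,g$ are registers, coordinate $g+1$ is a buffer, and coordinate $g+2$ is a counter. Let $\iota_j$ denote the unit vectors. There are two instructions:

- $\mathrm{ADD}(a)$ chooses a bit $\sigma$ and adds $\sigma a$ to $s$;
- $\mathrm{CLEAR}(j)$ sets $s_j$ to zero.

A run is *valid* if each cleared coordinate was already zero.

Identify $\{1,\dots,h\}$ with the positions $(j,d)$, where $1\le j\le g$ and $0\le d<\ell$. The subroutine $\mathrm{READ}(j,d^*)$ is:

1. for each $d$, perform $\mathrm{ADD}\big(2^d(\iota_{g+1}-\iota_j)+\mathbf 1_{d=d^*}\iota_{g+2}\big)$; then $\mathrm{CLEAR}(j)$;
2. for each $d$, perform $\mathrm{ADD}\big(2^d(\iota_j-\iota_{g+1})\big)$; then $\mathrm{CLEAR}(g+1)$.

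Suppose the buffer is zero and $0\le s_j<2^\ell$. By uniqueness of binary expansions, the subroutine has exactly one valid execution. It restores the register and the buffer, and adds digit $d^*$ of $s_j$ to the counter.

The full program is:

1. For each position $(j,d)$, perform $\mathrm{ADD}(2^d\iota_j)$. Call the chosen bits $b\in\{0,1\}^h$.
2. For each $J\in\mathcal J$, read all positions in $J$. Perform $\mathrm{ADD}(-|J|\iota_{g+2})$, and call this instruction *marked by $J$*. Then perform $\mathrm{ADD}(-\iota_{g+2})$ a total of $|J|-1$ times, and clear the counter.
3. For each position, perform $\mathrm{ADD}(-2^d\iota_j)$. Then clear all coordinates.

In a valid run, the counter equals $\sum_{i\in J}b_i$ just before the instruction marked by $J$. If this sum is $|J|$, the marked bit must be 1. Otherwise it must be 0. So the marked bits equal $Y(b)$. Every $b$ extends to a valid run.

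The number of instructions is $I=O(h+|\mathcal J|D\ell)=2^{o(\ell)}$. For large $\ell$, each added vector has norm at most $2^\ell$. Hence in every run, valid or not, $\|s\|\le R:=I2^\ell$. Put

$$
L=2R^2+1,\qquad\Gamma=2IL=2^{2\ell+o(\ell)}.
$$

### B. Simulation by an uncertain system

The state is $(s,y,z,t)\in\mathbb R^{g+5}=\mathbb R^n$. Coordinates not mentioned in a step are unchanged.

The instruction $\mathrm{ADD}(a)$ takes two steps. The first has $q=t$ and $z^+=p$. The second has

$$
q=2a^\top s+L(t-2z)-u,\qquad s^+=s+az,\qquad y^+=y+(L+\|a\|^2)z+p.
$$

Here $u=\omega_J$ if the instruction is marked by $J$, and $u=0$ otherwise.

The instruction $\mathrm{CLEAR}(j)$ is the linear step $s_j^+=0$, with $B_p=0$. After the program, one more step with $B_p=0$ sets $t^+=t-y/\Gamma$ and $y^+=z^+=0$. The block has at most $2I+1$ steps.

First take $t=1$ and $\omega=0$. Let $\sigma,\sigma'\in\{0,1\}$ be the gains in the two steps of an ADD. Then $s$ follows the run with bits $\sigma$, and the quantity $y-\|s\|^2$ changes by

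$$
L|\sigma-\sigma'|+2(\sigma'-\sigma)a^\top s.
$$

This is zero if $\sigma=\sigma'$. Otherwise it lies in $[1,2L]$, because $|a^\top s|\le R^2$. A CLEAR increases the same quantity by the integer $s_j^2\le R^2$.

At the end of the program $s=0$. Let $\chi$ be the value of $y$ at that point. If the run is valid and $\sigma=\sigma'$ throughout, then $\chi=0$. Otherwise $1\le\chi\le\Gamma$.

Now keep the gains fixed and allow arbitrary $t$ and $\omega$. The dynamics are linear. During the program, the controls affect only $y$, and $y$ affects no measurement or other coordinate. The program therefore ends with

$$
y=\chi t-\omega^\top Y,
$$

where $Y_J$ is the gain $\sigma'$ in the instruction marked by $J$. When $\chi=0$ we have $Y=Y(b)$, and every $b$ occurs in this way. The last step gives (7). ∎
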